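# Sharp Berliocchi–Lasry Theorems for Systems of Constraints with Few Simultaneous Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a compact convex subset of a locally convex Hausdorff space, and let $G\subset K$ be defined by the constraints $\Phi(t,x)\le0$, $t\in T$. Here $T$ is a locally finite polyhedron of dimension at most $d$, and $\Phi$ is lower semicontinuous and quasiconcave in $x$. Assume that, at each point of $K$, the set of violated indices has at most $m$ connected components, all contractible, and put $k=m(d+1)$. We prove that every extreme point of $G$ is a convex combination of at most $2k+1$ extreme points of $K$, and that $k+1$ suffice for the extreme points of the closed convex hull of $G$. Both numbers are best possible. For discrete $T$ the assumption says only that no point violates more than $m$ constraints. For finite systems with $m\le2$, we determine the best constant from the graph of jointly violated constraints. We deduce extremum principles and an existence theorem for nonconvex control problems whose relaxed trajectories meet convex obstacles a bounded number of times.

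## 1. Introduction

Dubins [7] proved that, when a compact convex set $K$ is cut by $N$ hyperplanes, each extreme point of the section is a mixture of at most $N+1$ extreme points of $K$. Klee [13] extended this to faces. Berliocchi and Lasry [3] obtained the same bound for $N$ affine inequalities, a form of the result that was later used for moment sets by Winkler [21] and for optimal control by Balder [1]. Balder and Dinh [2] then passed to concave inequalities. More recent work on affine constraints includes that of Boyer et al. [4], Weis and Shirokov [20], Piunovskiy and Zhang [15], and Henrion, Kružík and Weis [10]. For quasiconcave constraints in finite dimensions, the closest results are those of Hillestad and Jacobsen [11] and Chen et al. [5]. The numerical bounds in these papers count the constraints, or the active ones, and so they do not control infinite systems.

We show that it is enough to count the constraints that a single point can *violate*. If there is a continuum of constraints, it is enough to count the components of the set of violated indices, provided they are contractible. The main result, Theorem 2, gives the exact constant under this hypothesis. A new feature is that the constant for the extreme points of the feasible set is almost twice that for the extreme points of its convex hull. Theorems 3 and 4 relate the first constant to the embeddability of a simplicial complex in a sphere. Theorem 3 contains the theorem of Balder and Dinh. Extremum principles are derived in Sec. 3 and applied to a control problem in Sec. 4.

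Several ideas in the proofs come from elsewhere.

- Replacing a reverse convex constraint by a separating hyperplane is standard [11, 5].
- The space of $r$-tuples with a given barycenter, used in Lemma 1, appears in Dobbins [6].
- Lemma 2 adapts the skeleton-by-skeleton method of selection theory [9, 18] to spaces of weighted barycenters [12].
- A similar factor two is known for covers of spheres by sets without antipodal pairs [16]. The link between such covers and nonembeddability theorems is studied in [8], and the graph examples below are convex versions of van Kampen–Flores configurations [14].

Throughout, $K$ is a nonempty compact convex subset of a real locally convex Hausdorff space $X$. We write l.s.c. for lower semicontinuous. A function with values in $(-\infty,\infty]$ is *quasiconcave* if its strict superlevel sets are convex.

Let $G\subset K$ be closed and let $r\ge2$. A point $x\in G$ is *$r$-extreme* in $G$ if
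$$x=\sum_{j=1}^r\lambda_jy_j,\qquad y_j\in G,\quad \lambda_j>0,\quad \sum_j\lambda_j=1$$
implies $y_1=\dots=y_r=x$. The $2$-extreme points are the *extreme points* of $G$ in the sense of [2], and every $r$-extreme point is extreme. By Milman's theorem, the extreme points of $\overline{\operatorname{co}}\,G$ belong to $G$. They are $r$-extreme in $G$ for every $r$.

The statement that we improve is the following.

**Theorem 1.** [2, Theorem 2] *Let $\Phi_1,\dots,\Phi_N:K\to(-\infty,\infty]$ be l.s.c. and concave, and let $G=\{x\in K\mid \Phi_i(x)\le0 \text{ for all } i\}$. If each $-\Phi_i$ has a subgradient at every point of $G$, then every extreme point of $G$ is a convex combination of at most $N+1$ extreme points of $K$.*

## 2. Extensions of the Berliocchi–Lasry Theorem

By a *polyhedron* we mean the geometric realization of a locally finite simplicial complex. Discrete sets of any cardinality, intervals and $\mathbb R^d$ are examples.

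**Theorem 2.** *Let $T$ be a polyhedron of dimension at most $d$. Let $\Phi:T\times K\to(-\infty,\infty]$ be l.s.c., with $\Phi(t,\cdot)$ quasiconcave for every $t$. Put*
$$V(y):=\{t\in T\mid\Phi(t,y)>0\},\qquad G:=\{y\in K\mid V(y)=\emptyset\}.$$
*Suppose that, for every $y\in K$, the set $V(y)$ has at most $m$ connected components and that each is contractible. Let $k:=m(d+1)$. Then every $r$-extreme point of $G$ is a convex combination of at most*
$$k+1+\Big\lfloor\frac{k}{r-1}\Big\rfloor \tag{1}$$
*extreme points of $K$. In particular, $2k+1$ suffice for the extreme points of $G$, and $k+1$ for those of $\overline{\operatorname{co}}\,G$.*

*These bounds are attained for all $m\ge1$, $d\ge0$ and $r\ge2$, with $K$ a simplex, $T$ compact, and $\Phi$ continuous and concave in its second variable.*

Contractibility is automatic if $T$ is discrete or a disjoint union of intervals. If $T=\mathbb R^d$ and $\Phi$ is also quasiconcave in $t$, the hypothesis holds with $m=1$.

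We need some preparation. For $x\in K$, consider the linear space
$$D(x):=\{v\in X\mid x\pm\varepsilon v\in K\text{ for some }\varepsilon>0\}.$$
The smallest face of $K$ containing $x$ is $K\cap(x+D(x))$; see [7, 20]. If $D(x)$ has finite dimension, this face is compact. The theorems of Minkowski and Carathéodory then show that $x$ is a convex combination of at most $\dim D(x)+1$ extreme points of $K$. So our task is to bound $\dim D(x)$.

A *section* of dimension $n\geq 1$ is an injective affine map $a:B\to K$, where $B$ is the open unit ball of $\mathbb R^n$. If $n\le\dim D(x)$, there is such a section with $a(0)=x$.

We say that a closed set $G\subset K$ has *order at most $k$* if the following holds. For every section $a$ with $a(0)\in G$, and every compact $S\subset B$ with $a(S)\cap G=\emptyset$, there is a continuous map $f:S\to\mathbb R^n$ such that

- $\langle f(v),v\rangle>0$ for all $v\in S$;
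- $f(S)$ lies in a finite union of linear subspaces of dimension at most $k$.

We call $f$ a *separating field* on $S$.

**Lemma 1.** *If $G$ has order at most $k$ and $x$ is $r$-extreme in $G$, then $\dim D(x)\le k+\lfloor k/(r-1)\rfloor$. If $x$ is an extreme point of $\overline{\operatorname{co}}\,G$, then $\dim D(x)\le k$.*

*Proof.* Let $a$ be a section of dimension $n$ with $a(0)=x$. The space
$$W:=\{w=(v_1,\dots,v_r)\in(\mathbb R^n)^r\mid v_1+\dots+v_r=0\}$$
has dimension $(r-1)n$. Let $Q$ be its sphere of radius $1/2$ about the origin. For $w\in Q$, the points $a(v_j)$ have mean $x$ and are not all equal to $x$. Hence one of them is outside $G$.

The open sets $\{w\in Q\mid a(v_j)\notin G\}$, $j=1,\dots,r$, therefore cover $Q$. Take a partition of unity $(\rho_j)$ whose supports are contained in these sets. Let $f_j$ be a separating field on the $j$-th projection of $\operatorname{supp}\rho_j$. With $P$ the orthogonal projection onto $W$, put
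$$F(w):=P\big(\rho_1(w)f_1(v_1),\dots,\rho_r(w)f_r(v_r)\big),$$
where the $j$-th entry is zero off $\operatorname{supp}\rho_j$. The map $F$ is continuous, and
$$\langle F(w),w\rangle=\sum_j\rho_j(w)\langle f_j(v_j),v_j\rangle>0 .$$
Thus $F/(2|F|):Q\to Q$ is homotopic to the identity, and so it is surjective. Its values lie in finitely many subspaces of $W$ of dimension at most $rk$. It follows that $(r-1)n\le rk$, which is the first assertion. For the second, take $r=k+2$. ∎

For compact $C\subset T$, let $\mathcal P_m(C)$ be the set of probability measures supported by at most $m$ points of $C$, with the weak topology. For $R\subset S\times T$ we write $R(v):=\{t\mid(v,t)\in R\}$.

**Lemma 2.** *Let $S$ be a compact polyhedron, $T$ a polyhedron, and $O\subset S\times T$ open. Suppose that each $O(v)$ is nonempty and has at most $m$ components, all contractible. Then there are a compact set $R\subset O$ and a weakly continuous map $v\mapsto\mu_v$ with $\mu_v\in\mathcal P_m(R(v))$ for all $v\in S$.*

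*Proof.* We first show that each compact $C\subset O(v)$ is contained in a compact $C'\subset O(v)$ such that the inclusion $\mathcal P_m(C)\to\mathcal P_m(C')$ is null-homotopic. The components of $O(v)$ are open. Their contractions therefore combine into a homotopy $H_s:O(v)\to O(v)$ from the identity to a map whose image $E$ has at most $m$ points. Put $C':=H([0,1]\times C)\cup E$. Pushing measures forward by $H_s$ deforms $\mathcal P_m(C)$, within $\mathcal P_m(C')$, into $\mathcal P_m(E)$. The last set is convex, because $|E|\le m$. This proves the claim.

Let $n:=\dim S$. We construct compact sets $R_0\subset\dots\subset R_n\subset O$. Since $O$ is open and $S$ is compact, we can choose $R_0$ with every $R_0(v)$ nonempty. Suppose $R_j$ is given. For $v\in S$, take a compact neighborhood $C\subset O(v)$ of $R_j(v)$, and take $C'$ as above. By compactness, $v$ has a closed neighborhood $Y$ such that
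$$R_j(w)\subset C\quad\text{for all }w\in Y,\qquad Y\times C'\subset O. \tag{2}$$
Select finitely many triples $(Y,C,C')$ such that the interiors of the sets $Y$ cover $S$. Let $R_{j+1}$ be the union of the corresponding sets $Y\times C'$. It contains $R_j$.

Now triangulate $S$ so finely that, for every $j<n$, each simplex lies in one of the sets $Y$ selected for $R_{j+1}$. At a vertex $v$, let $\mu_v$ be the Dirac measure at a point of $R_0(v)$.

Suppose that $\mu$ is defined and continuous on the $j$-skeleton, with $\mu_v\in\mathcal P_m(R_j(v))$. Let $\sigma$ be a $(j+1)$-simplex, and let $(Y,C,C')$ be a triple selected for $R_{j+1}$ with $\sigma\subset Y$. By (2), $\mu$ maps $\partial\sigma$ into $\mathcal P_m(C)$. It therefore extends to a continuous map $\sigma\to\mathcal P_m(C')$, and $C'\subset R_{j+1}(v)$ for $v\in\sigma$. After $n$ steps we obtain the lemma with $R=R_n$. ∎

*Proof of Theorem 2. The upper bound.* The set $G$ is closed. By Lemma 1, it suffices to prove that
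$$G\text{ has order at most }m(d+1). \tag{3}$$
Let $a$ and $S$ be as in the definition of order. After enlarging $S$, we may assume that it is a finite union of cubes of a grid. Apply Lemma 2 to
$$O:=\{(v,t)\in S\times T\mid\Phi(t,a(v))>0\},$$
whose slices are the nonempty sets $V(a(v))$. This gives $R$ and $\mu$. Let $T_0$ be a finite subcomplex of $T$ containing the projection of $R$.

For $t\in T_0$, the set $\{v\in B\mid\Phi(t,a(v))>0\}$ is open and convex, and it does not contain $0$. Choose $p_t\in\mathbb R^n$ with $\langle p_t,v\rangle>0$ on this set. Since $R$ is compact, $t$ has an open neighborhood $N_t$ such that
$$\langle p_t,v\rangle>0\quad\text{whenever }(v,t')\in R\text{ and }t'\in N_t.$$
Subdivide $T_0$ so that the closed star of each vertex $w$ lies in some $N_t$, and put $p(w):=p_t$ for one such $t$. Extend $p$ affinely over each simplex. Then $p:T_0\to\mathbb R^n$ is continuous, and $\langle p(t),v\rangle>0$ for all $(v,t)\in R$.

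Define
$$f(v):=\int p\,d\mu_v .$$
This map is continuous and satisfies $\langle f(v),v\rangle>0$. The measure $\mu_v$ has at most $m$ atoms, and each atom lies in a simplex with at most $d+1$ vertices. Hence $f(v)$ is in the span of at most $m(d+1)$ of the finitely many vectors $p(w)$. This proves (3).

*Sharpness.* Let $\Delta_N\subset\mathbb R^N$ be the simplex of probability vectors, with barycenter $x$. For $N>k$, let $G_{N,k}$ be the set of $y\in\Delta_N$ whose largest coordinate occurs at least $k+1$ times. We claim that
$$x\text{ is }r\text{-extreme in }G_{N,k}\quad\text{if}\quad k+1\le N\le k+1+\lfloor k/(r-1)\rfloor. \tag{4}$$
Indeed, let $x=\sum_{j=1}^r\lambda_jy_j$ with $y_j\in G_{N,k}$ and positive weights. Each $y_j$ has at most $N-k-1$ nonmaximal coordinates, and
$$r(N-k-1)\le k+(N-k-1)<N.$$
So there is an index $i$ at which all the $y_j$ are maximal. The $i$-th coordinate of $y_j$ is at least $1/N$, with equality only if $y_j=x$. The weighted mean of these coordinates is $1/N$, so (4) follows.

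Now let $N$ be the number (1), and let $K=\Delta_N$. For $\sigma\subset\{1,\dots,N\}$ with $1\le|\sigma|\le k$, define the concave function
$$\varphi_\sigma(y):=\min_{i\in\sigma}y_i-\max_{i\notin\sigma}y_i.$$
For each $y$, the sets $\sigma$ with $\varphi_\sigma(y)>0$ form a chain under inclusion. This chain is empty exactly when $y\in G_{N,k}$.

For $b=1,\dots,m$, let $T_b$ be the complex whose vertices are the sets $\sigma$ with $(b-1)(d+1)<|\sigma|\le b(d+1)$, and whose simplices are the chains of such sets. It has dimension $d$. Let $T$ be the disjoint union of the $T_b$. Using the barycentric coordinates $t_\sigma$ of $t\in T$, put
$$\Phi(t,y):=\sum_\sigma t_\sigma\varphi_\sigma(y).$$

Fix $y$ and $b$. If no vertex of $T_b$ has $\varphi_\sigma(y)>0$, then $V(y)\cap T_b$ is empty. Otherwise these vertices span a simplex contained in $V(y)$. Delete the other coordinates of a point $t\in V(y)\cap T_b$ and renormalize. The segment from $t$ to the resulting point lies in $V(y)\cap T_b$, so this set deformation retracts onto the simplex.

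Thus the hypotheses of the theorem hold, and $G=G_{N,k}$. By (4), $x$ is $r$-extreme in $G$, and its representation requires all $N$ vertices of $K$. For $r\ge k+2$ we have $N=k+1$ and $G=\{x\}$, so the bound for $\overline{\operatorname{co}}\,G$ is also attained. ∎

*Remark 1.* The smallest example with a gap between the two bounds is $G_{3,1}$. It consists of the three segments that join the center of a triangle to the midpoints of its sides. No point violates two of its three constraints, and the center is extreme in $G_{3,1}$.

*Remark 2.* Contractibility cannot be omitted. Let $T$ be the complete graph on $N$ vertices, let $K\subset\mathbb R^N$ be a simplex with $0$ in its interior, and let $\Phi(t,y)=\sum_it_iy_i$. Each nonempty $V(y)$ retracts by deformation onto a complete subgraph, so it is connected. But $0$ is an extreme point of the convex set $G$, and it requires $N+1$ vertices.

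For a discrete index set, more can be read from the pattern of violations. Given functions $(\Phi_i)_{i\in I}$ on $K$, their *violation complex* $\Sigma$ consists of the finite sets $J\subset I$ for which some $y\in K$ has $\Phi_i(y)>0$ for all $i\in J$.

**Theorem 3.** *Let $\Phi_i:K\to(-\infty,\infty]$, $i\in I$, be l.s.c. and quasiconcave, and let $G=\{x\in K\mid\Phi_i(x)\le0\text{ for all }i\}$. Let $n\ge1$, and suppose that every finite subcomplex of $\Sigma$ embeds topologically in the sphere $\mathbb S^{n-1}$. Then every extreme point of $G$ is a convex combination of at most $n+1$ extreme points of $K$.*

*Proof.* Suppose that $x$ is extreme in $G$ and $\dim D(x)>n$. Take a section $a$ of dimension $n+1$ with $a(0)=x$, and let $Q\subset B$ be the sphere of radius $1/2$. The sets $U_i:=\{v\in B\mid\Phi_i(a(v))>0\}$ are open and convex and do not contain $0$. Hence $U_i\cap(-U_i)=\emptyset$. Since $x$ is extreme, the sets $U_i\cup(-U_i)$ cover $Q$. Choose a finite set of indices $I_0$ that suffices for this.

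Put
$$\tau(v):=\big(\operatorname{dist}(v,\mathbb R^{n+1}\setminus U_i)\big)_{i\in I_0}.$$
This vector belongs to the cone over the subcomplex $\Sigma_0$ of $\Sigma$ induced on $I_0$. For $v\in Q$, the vectors $\tau(v)$ and $\tau(-v)$ have disjoint supports and are not both zero, so they differ.

An embedding of $\Sigma_0$ in $\mathbb S^{n-1}$ extends by positive homogeneity to a continuous injection $e$ of this cone into $\mathbb R^n$. Then $e\circ\tau:Q\to\mathbb R^n$ takes different values at every antipodal pair of the $n$-sphere $Q$. This contradicts the Borsuk–Ulam theorem. ∎

With $N$ constraints, $\Sigma$ lies in an $(N-1)$-simplex, which embeds in $\mathbb S^{N-1}$. So Theorem 3 contains Theorem 1, with no assumption on subgradients. That special case also follows from the separation argument of [11]. As soon as no point violates all the constraints, the bound improves.

**Corollary 1.** *Let $G$ be defined by $N$ l.s.c. quasiconcave constraints, and suppose that no point of $K$ violates more than $m$ of them, where $1\le m<N$. Then every $r$-extreme point of $G$ is a convex combination of at most*
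$$\min\big\{N,\ m+1+\lfloor m/(r-1)\rfloor\big\}$$
*extreme points of $K$. This is best possible for all such $N$, $m$ and $r$, even for continuous concave constraints.*

*Proof.* The complex $\Sigma$ lies in the boundary of an $(N-1)$-simplex, which is a sphere $\mathbb S^{N-2}$. The bound follows from Theorem 3 and from Theorem 2 with $d=0$.

Let $N'$ be the stated minimum and let $K=\Delta_{N'}$. For $i\le N'$, let $\Phi_i(y)$ be $y_i$ minus the mean of the $m+1$ largest coordinates of $y$. Let the other $\Phi_i$ be zero. These functions are concave, at most $m$ of them are positive at any point, and $G=G_{N',m}$. Now apply (4). ∎

If no three constraints can be violated together, then $\Sigma$ is a graph. In that case Theorem 3 is exact for each prescribed pattern.

**Theorem 4.** *Let $\Gamma$ be a nonempty finite simple graph, and let $n\ge1$ be the least integer such that $\Gamma$ embeds in $\mathbb S^{n-1}$. Consider all $K$ and all systems of l.s.c. quasiconcave constraints, indexed by the vertices of $\Gamma$, whose violation complex is contained in $\Gamma$. The least number of extreme points of $K$ that always suffices to represent an extreme point of $G$ is $n+1$. In particular, it is $5$ if $\Gamma$ is nonplanar and at most $4$ otherwise.*

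*Proof.* The upper bound is Theorem 3. For the lower bound, let $K\subset\mathbb R^n$ be a simplex with $0$ in its interior. We construct concave constraints for which $0$ is extreme in $G$. It is enough to do so for a subgraph of $\Gamma$, since the other constraints can be taken to be zero.

If $n=1$, use the constraint $y\le0$. If $n=2$ and $\Gamma$ has an edge, use $y_1\le0$ and $y_2\le0$. Every finite graph embeds in $\mathbb S^3$. In the remaining cases, therefore, $\Gamma$ contains a subdivision $\Gamma'$ of one of the following graphs $\Gamma_0$:

- for $n=2$, three isolated vertices;
- for $n=3$, the star $K_{1,3}$, or a triangle together with an isolated vertex (otherwise $\Gamma$ would be a single cycle or a disjoint union of paths);
- for $n=4$, the graph $K_5$ or $K_{3,3}$, by Kuratowski's theorem.

Call the vertices and edges of $\Gamma_0$ *faces*, and call all other nonempty sets of vertices *nonfaces*.

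*Step 1.* We choose linear forms $\ell_i$ on $\mathbb R^n$, indexed by the vertices of $\Gamma_0$. Write $h:=\max_i\ell_i$ and $M(v):=\{i\mid\ell_i(v)=h(v)\}$. We require that, for every $v\ne0$, we have $h(v)>0$ and at least one of $M(v)$, $M(-v)$ is a face.

If $\Gamma_0\neq K_{3,3}$, then $\Gamma_0$ has $n+1$ vertices and no two disjoint nonfaces. Take the coordinate functions on the hyperplane $\sum_i y_i=0$ of $\mathbb R^{n+1}$. The sets $M(v)$ and $M(-v)$ are disjoint, so one is a face.

For $K_{3,3}$, take the six coordinate functions on the product of two copies of $\{y\in\mathbb R^3\mid\sum_iy_i=0\}$, one copy for each side of the graph. If $M(v)$ is a nonface, it contains two indices from the same side. The third coordinate of that side equals $-2h(v)$, so $h(-v)\ge2h(v)$. This cannot hold for both $v$ and $-v$.

*Step 2.* Let $g$ be the maximum of $0$ and of the means $|J|^{-1}\sum_{i\in J}\ell_i$ over all nonfaces $J$. It is convex and positively homogeneous, and $g\le h$. The set $P(v):=\{i\mid\ell_i(v)>g(v)\}$ is empty or a face. Moreover, $g(v)<h(v)$ whenever $v\ne0$ and $M(v)$ is a face. Hence $g<h$ on the compact set
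$$Z:=\{v\in\mathbb S^{n-1}\mid(h-g)(v)\ge(h-g)(-v)\}.$$
Also $Z\cup(-Z)=\mathbb S^{n-1}$. Fix $\theta\in(0,1)$ with $g<\theta^2h$ on $Z$.

Suppose the edge $\{i,j\}$ is replaced in $\Gamma'$ by the path $i=w_0,\dots,w_s=j$, where $s\ge1$. Cover $(0,\infty)$ by open intervals $J_0,\dots,J_s$, in increasing order, so that only consecutive ones meet and all finite positive endpoints lie in $(\theta,1/\theta)$. Write $J_0=(0,c_{ij})$ and $J_s=(1/c_{ji},\infty)$. Define
$$U_i:=\{\ell_i>g,\ \ \ell_j<c_{ij}\ell_i\text{ for all neighbors }j\text{ of }i\text{ in }\Gamma_0\},$$
$$U_{w_p}:=\{\ell_i>g,\ \ \ell_j>g,\ \ \ell_j/\ell_i\in J_p\}\qquad(0<p<s).$$
Each of these cones has the form $\{\Phi>0\}$, where $\Phi$ is a finite minimum of continuous, concave, positively homogeneous functions. These functions $\Phi$ are our constraints.

*Step 3.* If $P(v)$ is empty, $v$ lies in none of the cones. If $P(v)=\{i\}$, it can lie only in $U_i$. If $P(v)=\{i,j\}$, it can lie only in $U_{w_0},\dots,U_{w_s}$, and $v\in U_{w_p}$ implies $\ell_j(v)/\ell_i(v)\in J_p$. The violation complex is therefore contained in $\Gamma'$.

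Next we show that the cones cover $Z$. Let $v\in Z$, and evaluate all functions at $v$. The set $P(v)$ contains $M(v)$. If $P(v)=\{i\}$, then $\ell_j\le g<\theta\ell_i$ for $j\ne i$, so $v\in U_i$.

If $P(v)=\{i,j\}$, choose $p$ with $\ell_j/\ell_i\in J_p$. For $0<p<s$ we have $v\in U_{w_p}$. For $p=0$ we have $\ell_j<c_{ij}\ell_i<\ell_i/\theta$, and so $\ell_i\ge\theta h$. Every other neighbor $l$ of $i$ then satisfies
$$\ell_l\le g<\theta^2h\le\theta\ell_i<c_{il}\ell_i,$$
so $v\in U_i$. The case $p=s$ is symmetric.

Thus every line through $0$ has an open half-line disjoint from $G$. Since $0\in G$, it is an extreme point of $G$. It requires all $n+1$ vertices of $K$. ∎

## 3. Extremum Principles

The principles in [1, 2] concern functions $\phi+g\circ L$, where $\phi$ is l.s.c. and concave, $g$ is l.s.c., and $L:K\to\mathbb R^q$ is continuous and affine. We use a larger class. A function $\psi:K\to(-\infty,\infty]$ is of *type $q$* if it is l.s.c. and quasiconcave on each fiber of some continuous affine map $L:K\to\mathbb R^q$. Type $0$ means l.s.c. and quasiconcave.

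**Lemma 3.** (i) *A fiber of a continuous affine map $L:K\to\mathbb R^q$ has order at most $q$. If $\psi$ is of type $q$, then $\{\psi\le0\}$ has order at most $q+1$.*

(ii) *Let $G_i\subset K$, $i\in I$, be closed sets of order at most $k_i$. If $\sum_{i:\,y\notin G_i}k_i\le k$ for every $y\in K$, then $\bigcap_iG_i$ has order at most $k$.*

*Proof.* (i) Let $a$ be a section with $a(0)$ in the set considered. Let $E\subset\mathbb R^n$ be the kernel of the linear part of $L\circ a$. It has codimension at most $q$. For a fiber of $L$, the orthogonal projection onto $E^\perp$ is a separating field.

For $\{\psi\le0\}$, note that $\{v\in E\cap B\mid\psi(a(v))>0\}$ is convex and open in $E$, and does not contain $0$. It therefore misses a subspace $E'\subset E$ of codimension at most one in $E$. The orthogonal projection onto $(E')^\perp$ is a separating field.

(ii) Let $a$ and $S$ be given for the intersection. Finitely many of the open sets $\{v\in S\mid a(v)\notin G_i\}$ cover $S$. Take a partition of unity $(\rho_i)$ with supports in these sets, and separating fields $f_i$ for $G_i$ on the supports. Put $f:=\sum_i\rho_if_i$. Then $\langle f(v),v\rangle>0$. Only indices with $a(v)\notin G_i$ contribute to $f(v)$. Hence $f(v)$ lies in one of finitely many subspaces of dimension at most $k$. ∎

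**Theorem 5.** *Let $G\subset K$ be a nonempty closed set of order at most $k$, and let $\psi_0$ be of type $q$. Then $\psi_0$ attains its minimum over $G$ at a point $x_*$ with $\dim D(x_*)\le k+q$. This point is a convex combination of at most $k+q+1$ extreme points of $K$.*

*Proof.* Let $\bar x$ be a minimizer, let $\alpha:=\psi_0(\bar x)$, and let $L$ be the map associated with $\psi_0$. By Lemma 3, the set $G':=G\cap\{L=L(\bar x)\}$ has order at most $k+q$. The function $\psi_0$ is quasiconcave on the compact convex set $C:=\overline{\operatorname{co}}\,G'$.

Some extreme point $x_*$ of $C$ satisfies $\psi_0(x_*)\le\alpha$. This is the quasiconcave form of Bauer's principle (see [17]), and we include a short argument. It is trivial if $\alpha=\infty$. Otherwise $M:=\{y\in C\mid\psi_0(y)\le\alpha\}$ is nonempty and has order at most one in $C$, by Lemma 3(i). By Lemma 1, an extreme point of $\overline{\operatorname{co}}\,M$ lies on a segment between two extreme points of $C$. It belongs to $M$, so by quasiconcavity one of these two points belongs to $M$.

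By Milman's theorem $x_*\in G'$, so $x_*$ is a minimizer. Lemma 1 gives $\dim D(x_*)\le k+q$. ∎

Combining Theorem 5 with (3) gives a principle for semi-infinite programs.

**Corollary 2.** *Under the hypotheses of Theorem 2, suppose that $G\ne\emptyset$. Then every l.s.c. quasiconcave function has a minimizer over $G$ that is a convex combination of at most $m(d+1)+1$ extreme points of $K$.*

This number is attained in the example $G=G_{k+1,k}=\{x\}$ above.

**Corollary 3.** *Let $\psi_0$ and $\psi_i$, $i\in I$, be of type $q$, where $I$ is any set and the associated affine maps may differ. Suppose that the constraints $\psi_i\le0$, $i\in I$, are consistent, and that no point of $K$ violates more than $m$ of them. Then $\psi_0$ has a minimizer under these constraints that is a convex combination of at most $(m+1)(q+1)$ extreme points of $K$. This number is best possible.*

*Proof.* By Lemma 3, the feasible set has order at most $m(q+1)$, and Theorem 5 applies.

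For sharpness, use coordinates $s_1,\dots,s_m\in\mathbb R$ and $z_0,\dots,z_m\in\mathbb R^q$ on a space of dimension $(m+1)(q+1)-1$. Let $K$ be a simplex with $0$ in its interior. Let $\iota:\mathbb R^q\to\{0,\infty\}$ vanish only at $0$. Put
$$\psi_0=-\sum_{i=1}^ms_i+\iota(z_0),\qquad\psi_i=s_i+\iota(z_i)\quad(1\le i\le m).$$
The only minimizer is $0$, and it requires every vertex of $K$. ∎

*Remark 3.* Theorems 3 and 4 of [2] give the bound $(m+1)(2q+1)+1$, with $m$ the total number of constraints in the minimization problem and under a subdifferentiability assumption. The main gain in Corollary 3 is that $m$ counts only simultaneous violations.

## 4. Application: Nonconvex Optimal Control with Obstacles

A pointwise state constraint is a continuum of constraints on the control, so Theorem 1 does not apply to it. We use Theorem 5 instead.

### 4.1. The Problem and the Assumptions

Let $I=[0,1]$ and let $U$ be a nonempty compact metric space. Let $b:I\times U\to\mathbb R^n$ and $g:I\times U\to\mathbb R$ be measurable in $t$, continuous in $u$, and bounded in norm by an integrable function of $t$. Let $A(\cdot)$ be an integrable $n\times n$ matrix function, and let $c:C(I,\mathbb R^n)\to\mathbb R$ be l.s.c. and concave. The *obstacles* are relatively open sets $\Omega_1,\dots,\Omega_s\subset I\times\mathbb R^n$ whose sections at each time are convex.

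Problem $(P)$ is to minimize
$$\int_0^1g(t,u(t))\,dt+c(y)$$
over measurable $u:I\to U$, subject to
$$\dot y=A(t)y+b(t,u(t)),\qquad y(0)=y_0,\qquad(t,y(t))\notin\Omega_j\quad\text{for all }t,\ j.$$
No convexity is assumed in the control variable.

### 4.2. The Relaxed Problem

Let $\mathcal R$ be the set of relaxed controls, that is, measurable maps $\delta$ from $I$ to the probability measures on $U$, modulo null sets. It is a weak* compact convex subset of $L^1(I,C(U))^*$. Its extreme points are the Dirac-valued maps $\epsilon_u$ given by ordinary controls $u$; see [19] and [2, Remark 4].

Integrating $b$ and $g$ against $\delta(t)$ defines a trajectory $y_\delta$, a cost $\mathcal J(\delta)$, and the relaxed problem $(P_{\rm rel})$. By variation of constants, $\delta\mapsto y_\delta(t)$ is affine and continuous for each $t$. The trajectories are equicontinuous, so $\delta\mapsto y_\delta$ is continuous into $C(I,\mathbb R^n)$. Hence $\mathcal J$ is l.s.c. and concave.

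A *passage* of $y_\delta$ is a connected component of one of the sets $\{t\mid(t,y_\delta(t))\in\Omega_j\}$. We assume:

**(H)** There is an integer $m$ such that every relaxed trajectory, admissible or not, has at most $m$ passages in total.

### 4.3. Existence of Optimal Controls

**Theorem 6.** *Suppose that* (H) *holds and that $(P_{\rm rel})$ has an admissible control. Then $(P)$ has an optimal solution, and $\min(P)=\min(P_{\rm rel})$.*

*Proof.* Take $K=\mathcal R$ and $T=I\times\{1,\dots,s\}$. Let $\Phi((t,j),\delta)$ be $1$ if $(t,y_\delta(t))\in\Omega_j$, and $0$ otherwise. This function is l.s.c., and it is quasiconcave in $\delta$. By (H), the hypotheses of Theorem 2 hold with $d=1$. By (3) and Theorem 5, $(P_{\rm rel})$ has a solution $\delta_*$ with $\dim D(\delta_*)\le2m$. In particular, $\delta_*=\sum_i\lambda_i\epsilon_{u_i}$ is a finite convex combination with positive weights.

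Suppose that two of these controls, say $u_1$ and $u_2$, differ on a set of positive measure. Split that set into disjoint sets $E_1,E_2,\dots$ of positive measure. The directions $1_{E_l}(\epsilon_{u_1}-\epsilon_{u_2})$ belong to $D(\delta_*)$ and are linearly independent, which is impossible. So all the $u_i$ agree almost everywhere, and $\delta_*$ is an ordinary control. ∎

*Remark 4.* Condition (H) holds with $m=1$ for the system $\ddot z=u\in\{-1,1\}$ and the obstacle $\{z>\gamma(t)\}$, provided $\gamma$ is $C^2$ and $\ddot\gamma\ge1$. Indeed, $z-\gamma$ is then concave along every relaxed trajectory. The condition cannot be omitted. For $\dot y=u\in\{-1,1\}$, $y(0)=0$, the obstacle $\{y>0\}$ and the cost $-\int_0^1y\,dt$, the infimum is $0$ and no ordinary control attains it.
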